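# Almost-Linear Filtering along a Branch for Flow Constraints and for the Upper Side of the *Sum of Weights of Distinct Values* Constraint with Few Weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article studies the total time needed to maintain complete filtering along one branch of a search tree. Let $m$ be the sum of the initial domain sizes. For the *alldifferent*, *global cardinality* and *sequence* constraints, the classical algorithms can spend quadratic time on a branch. We give a deterministic algorithm that spends $m^{1+o(1)}$, using the dynamic min-ratio cut data structure of van den Brand et al. We then consider the upper side of the *sum of weights of distinct values* constraint, with polynomially bounded integer weights. If there are $k\ge1$ distinct positive weights and the largest is $W$, complete filtering of the assignment variables is maintained in time $\min(k^2,W)\cdot m^{1+o(1)}$. In both results, each change of a numerical bound adds $m^{o(1)}$ time. Finally we show that, under the directed cycle hypothesis, the factor $\min(k^2,W)$ is optimal up to $m^{o(1)}$, and that the amortized bounds do not extend across backtracking.

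**Keywords:** Constraint Programming, Global Constraint, Cost-Filtering, Incremental Algorithm, Bipartite Matching, Network Flow.

## 1 Introduction

A solver calls a filtering algorithm again after every domain change. Several authors therefore measure such an algorithm by its total time along a branch of the search tree [6], [12]. By this measure, filtering based on matchings is expensive. Régin's algorithms for *alldifferent* [15] and for *global cardinality* [16] repair a stored matching and then compute strongly connected components. The second step takes time linear in the sum $m$ of the domain sizes, and a branch may contain $\Theta(m)$ calls.

Practical refinements [9] and delayed filtering [11] reduce this work, but they do not remove the quadratic worst case of complete filtering. Decremental algorithms for strongly connected components [4] do not apply directly, because each repair of the matching reverses a path.

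The same situation arises for the *sum of weights of distinct values* constraint of Beldiceanu, Carlsson and Thiel [3]. Each value has a non-negative integer weight, and a variable $Cost$ equals the total weight of the values taken by at least one assignment variable. The *upper side* of the constraint requires this total to be at least $L=\min(Cost)$. For instance, take $X_1\in\{a,b\}$ and $X_2\in\{a,c\}$, where $a,b,c$ weigh $5,3,1$. Nothing can be pruned when $L=6$, while raising $L$ to 7 removes $a$ from $X_1$ and $c$ from $X_2$. In [3] the matching behind this side is maintained incrementally, but the *upper regrets*, which decide the pruning, are recomputed at every call.

The purpose of this article is to make the pruning itself incremental. We obtain three results.

- Complete filtering for *alldifferent*, *global cardinality* and *sequence* can be maintained along a branch of $q$ events in total time $(m+q)\,m^{o(1)}$. In particular, the edges of a bipartite graph that belong to some perfect matching can be maintained under edge deletions in almost-linear total time.
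- Suppose the weights are at most $m^{O(1)}$, that there are $k\ge1$ distinct positive weights, and that the largest is $W$. Then complete filtering of the assignment variables for the upper side can be maintained in time $\min(k^2,W)\,m^{1+o(1)}+q\,m^{o(1)}$.
- Under the directed cycle hypothesis, the factor $\min(k^2,W)$ cannot be improved polynomially, for any polynomial growth rate up to $m$. Up to $\sqrt m$, this also follows from the online matrix-vector conjecture.

The algorithms rest on two results of van den Brand et al. [7], which we state in Sect. 2.1. The factor $m^{o(1)}$ inherited from them is large, so our bounds are of theoretical interest.

Sect. 2 treats an arbitrary flow network, and Sect. 3 derives the results without weights. Sect. 4 splits the upper regret into levels. Sect. 5 shows that only a few levels need to be followed at any time, which gives the algorithm with weights. Sect. 6 proves the lower bounds. Sect. 7 relates the upper side to the whole constraint, and Sect. 8 situates our results among earlier ones.

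**Notations and Conventions**

- There are $n$ assignment variables, and $m$ is the sum of their initial domain sizes. Every value considered occurs in some initial domain.
- A *pair* $(X,v)$ consists of a variable $X$ and a value $v\in\mathrm{dom}(X)$. It is *supported* if some solution has $X=v$.
- An *event* removes one value from one domain, or tightens one numerical bound of the constraint. A *branch* is a sequence of $q$ events. Each event may depend on the earlier answers.
- An algorithm *maintains complete filtering* if, initially and after each event, it either reports correctly that no solution exists and stops, or lists exactly the pairs that have become unsupported. This concerns the assignment variables only. Adjusting $\max(Cost)$ is discussed in Sect. 6.
- For a vector $g$ and a set $C$, we write $g(C)=\sum_{p\in C}g(p)$.

## 2 Pruning According to a Flow Network

Consider a network with $m$ arcs and no isolated node. The nodes have integer demands $d(p)$ that sum to zero, and the arcs have integer bounds $l(a)\le h(a)$. A *flow* is an integer vector $f$ with $l\le f\le h$ whose net inflow at each node $p$ is $d(p)$. A *tightening* raises one lower bound or lowers one upper bound. A bound is *frozen* if every flow meets it with equality.

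**Proposition 1**
*Assume that all demands and bounds have absolute value $m^{O(1)}$. There is a deterministic algorithm which, initially and after each of $q$ tightenings, either reports that no flow exists or lists the bounds that have become frozen. Its total time is $(m+q)\,m^{o(1)}$.*

### 2.1 Two Results on Dynamic Graphs

**Result A (min-ratio cuts [7]).** Consider a connected undirected graph with $O(m)$ vertices and edges, and with capacities $c(e)$ between $m^{-O(1)}$ and $m^{O(1)}$. The vertices carry a vector $g$ of sum zero and a vector $y$. Let $\mathrm{cap}(C)$ be the total capacity of the edges with exactly one end in $C$.

For some $\alpha=m^{o(1)}$ with $\alpha\ge1$, and for any given $\varepsilon\in(0,1)$, a deterministic data structure supports the following operations.

- Insert or delete an edge, move an amount from one entry of $g$ to another, or read an entry of $y$.
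- `QUERY` returns numbers $G\le0$ and $U>0$. They belong to an implicitly stored set $C$ and satisfy
$$g(C)=G,\qquad \mathrm{cap}(C)\le U,\qquad \frac GU\le\frac1\alpha\,\min_{C'}\frac{g(C')}{\mathrm{cap}(C')},$$
where $C'$ ranges over the non-empty proper subsets of the vertices.
- `SHIFT`$(\eta)$, for $0<\eta\le1/U$, adds $\eta$ to $y$ on $C$, up to a common translation of all entries. It returns a list of edges. The list contains every edge $e=\{p,p'\}$ for which $c(e)(y(p)-y(p'))$ has changed by at least $\varepsilon$ since $e$ was inserted or last listed.

Initialization takes time $m^{1+o(1)}$. Each operation and each listed edge takes amortized time $m^{o(1)}$. During $t$ shifts, at most $(m+t)\,m^{o(1)}/\varepsilon$ edges are listed. In [7] the capacities are normalized to be at least 1, which is a change of scale.

**Result B (cost thresholds [7]).** Consider a network with $O(m)$ arcs and polynomially bounded integer demands, capacities and costs, and fix a threshold $F$. Under $q$ arc deletions and cost increases, a deterministic algorithm decides after each update whether a flow of cost at most $F$ exists. Its total time is $(m+q)\,m^{o(1)}$.

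Result B is used only in Sect. 5.

### 2.2 Principle of the Algorithm

The algorithm stores no flow. It keeps a dual vector, and moves it until every frozen bound has a very large dual slack.

**A. Replacing the Bounds by Links.** Replace each arc $a=(p,p')$ by a new node $a$ and two *links* $p\to a$ and $p'\to a$. The links carry $f(a)-l(a)$ and $h(a)-f(a)$ respectively. Set
$$b(a)=h(a)-l(a),\qquad b(p)=d(p)+\sum_{a\text{ leaves }p}l(a)-\sum_{a\text{ enters }p}h(a).$$
The entries of $b$ sum to zero. Flows correspond to non-negative integer vectors on the links with net inflow $b$. We call these vectors *shipments*. A bound is frozen exactly when its link is *dead*, that is, zero in every shipment.

For a link $e$, let $\chi_e$ be the vector that is $1$ at its head, $-1$ at its tail and $0$ elsewhere. Tightening the bound of $e$ by $\delta>0$ replaces $b$ by $b-\delta\chi_e$.

**B. Defining a Potential.** The algorithm discards the links that it proves dead. Let $E$ be the set of *retained* links. We keep a vector $y$ such that $s(e)=\langle\chi_e,y\rangle$ is positive on $E$. Every shipment $x$ that vanishes outside $E$ satisfies
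$$\langle b,y\rangle=\sum_{e\in E}x(e)\,s(e).\tag{1}$$

Let $M=m^{O(1)}$ be a power of two that is at least 16, at least the number of nodes, at least $2m$, and at least the initial value of $\sum_a(h(a)-l(a))$. Define
$$\Phi=\frac{\langle b,y\rangle}{M}+\sum_{e\in E}\left(\frac1{s(e)}+\ln\frac{2M^3}{s(e)}\right).\tag{2}$$
Initially $y$ is 1 on the new nodes and 0 on the others. Then $s(e)=1$ for every link, and
$$\Phi\le\Phi_0:=1+2m\,(1+\ln(2M^3))<M^2.$$
Note that $\Phi_0=O(m\log m)$. The derivative of a term of the sum in (2) is $-\kappa(s(e))$, where $\kappa(s)=1/s+1/s^2$.

**C. Setting up the Data Structure.** Let $\varepsilon$ be the largest power of two not exceeding $1/(32\alpha)$. For each retained link we store a recent value $\bar s(e)$ of $s(e)$, initially 1. Its capacity $c(e)$ is $\kappa(\bar s(e))$ rounded up to a multiple of $\varepsilon M^{-3}$. We shall always have $M^{-2}\le\bar s(e)<M^3$, and therefore
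$$M^{-3}<\frac1{\bar s(e)}\le\kappa(\bar s(e))\le c(e)\le(1+\varepsilon)\,\kappa(\bar s(e)).\tag{3}$$

We give the retained links to the data structure of Result A as undirected edges, together with
$$g=\frac bM-\sum_{e\in E}c(e)\,\chi_e .$$
To keep the graph connected, we add one vertex with $g=0$ and join it to every node by an auxiliary edge of capacity $M^{-4}$. The auxiliary edges have total capacity at most $M^{-3}$. They are ignored when they are listed.

**D. Processing a Tightening.** If the link of the tightened bound has been discarded, we report failure. Otherwise we update $b$ and $g$ and run Alg. 1. We also run Alg. 1 once at the start. The counter `steps` starts at 0 and is never reset.

```
   PROCEDURE SETTLE
 1 (G,U):=QUERY;
 2 WHILE G/U ≤ -1/(2α) DO
 3   steps:=steps+1; IF steps > 8αΦ0/ε THEN fail;
 4   η:=largest power of two not exceeding ε/U;
 5   FOR ALL links e listed by SHIFT(η) DO
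 6     IF s(e) < 1/M² THEN fail;
 7     delete e from the data structure and take its term out of g;
 8     IF s(e) ≥ M³ THEN discard e and report its bound as frozen
 9     ELSE store s(e), recompute c(e), and put back e and its term;
10   (G,U):=QUERY;
```
**Algorithm 1:** Finding the frozen bounds

### 2.3 Correctness and Running Time

**Proposition 2**
*The potential $\Phi$ never increases, and each shift lowers it by at least $\varepsilon/(8\alpha)$. Every discarded link is dead, and failure is reported only when no shipment exists.*

**Proof of Proposition 2**
Before a shift, every retained link satisfies $c(e)\,|s(e)-\bar s(e)|<\varepsilon$, since otherwise it would have been listed and refreshed. A link that crosses $C$ has $c(e)\le U$, so the shift changes $s(e)$ by at most $\eta\le\varepsilon/c(e)$.

View the shift as a continuous motion. By (3), we have $|s(e)-\bar s(e)|\le2\varepsilon\bar s(e)$ throughout. Hence $0<s(e)<2M^3$, and the logarithms in (2) are positive. Since $\varepsilon\le1/32$, it also follows from (3) that
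$$|\kappa(s(e))-c(e)|\le5\varepsilon\,c(e).$$
The derivative of $\Phi$ along the motion is therefore
$$\frac{b(C)}M-\sum_{e\in E}\kappa(s(e))\,\chi_e(C)\;\le\;G+5\varepsilon\,\mathrm{cap}(C)\;\le\;-\frac U{2\alpha}+\frac{5U}{32\alpha}\;\le\;-\frac U{4\alpha}.$$
As $\eta\ge\varepsilon/(2U)$, the shift lowers $\Phi$ by at least $\varepsilon/(8\alpha)$.

Discarding a link removes a positive term from (2). Tightening the bound of a retained link $e$ by $\delta$ lowers $\Phi$ by $\delta s(e)/M$. Thus $\Phi\le\Phi_0<M^2$ at all times.

We now show by induction that all shipments vanish outside $E$. This property survives the tightening of a retained link, since the set of flows only shrinks. If $x$ is a shipment, (1) and (2) give
$$x(e)\,s(e)\le\langle b,y\rangle\le M\Phi<M^3\qquad(e\in E).$$
Since $x(e)$ is an integer, it is zero whenever $s(e)\ge M^3$. This justifies line 8.

Finally, if a shipment exists then $\langle b,y\rangle\ge0$ by (1). So $\Phi\ge0$, which excludes the failure in line 3. Also $1/s(e)\le\Phi<M^2$, which excludes the failure in line 6. The failure in step D is correct because tightening a frozen bound leaves no flow. □

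**Proposition 3**
*When Alg. 1 returns without failure, a shipment exists and no retained link is dead.*

**Proof of Proposition 3**
On return we have $G/U>-1/(2\alpha)$. By Result A, every non-empty proper subset $C$ satisfies
$$g(C)>-\tfrac12\,\mathrm{cap}(C).\tag{4}$$

Call a set $C$ of nodes *closed* if no retained link leaves it. We claim that a closed set has $b(C)\ge0$, and that $b(C)>0$ if a retained link enters it.

Suppose that a closed set $C$ violates the claim. Let $c_{in}$ be the total capacity of the retained links that enter $C$. Then
$$-g(C)=\frac{|b(C)|}M+c_{in}.$$
This is at least $c_{in}$. It is also at least $M^{-3}$, because either $b(C)\le-1$ or some link enters $C$. Hence $\mathrm{cap}(C)\le c_{in}+M^{-3}\le-2g(C)$, which contradicts (4).

By the max-flow min-cut theorem, the first part of the claim gives a shipment $x$ on $E$. Let $e\in E$ have $x(e)=0$. Let $C$ be the set of nodes reachable from the head of $e$ by following retained links forwards, and links with $x>0$ backwards. This set is closed and its entering links carry nothing, so $b(C)=0$. By the second part of the claim, $e$ does not enter $C$. Its tail is thus reachable from its head. Sending one unit around the resulting cycle gives a shipment that uses $e$. □

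**Proof of Proposition 1**
Correctness follows from Propositions 2 and 3. By line 3, the whole sequence of tightenings causes at most $8\alpha\Phi_0/\varepsilon=m^{1+o(1)}$ shifts. By Result A, these list $m^{1+o(1)}$ edges. Each tightening, shift and listed edge causes $O(1)$ operations, which gives the time bound.

All capacities and step lengths lie between $m^{-O(1)}$ and $m^{O(1)}$. For the step lengths, note that $M^{-4}\le U\le2\alpha|G|$ at each shift. The roundings therefore keep all numbers passed to the data structure within $O(\log m)$ bits. □

## 3 Pruning According to the Number of Distinct Values and of Occurrences

**Proposition 4**
*Complete filtering can be maintained deterministically along a branch, in total time $(m+q)\,m^{o(1)}$, for each of the following constraints.*

1. *At least $L$ distinct values of a given set $V'$ are used, where events may raise $L$. This includes alldifferent, and the relaxed alldifferent of [13] with an upper bound on the number of variables to be changed.*
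2. *The global cardinality constraint, where events may tighten the bounds on the numbers of occurrences.*
3. *The sequence constraint, which bounds the sum of every window of a given length in a sequence of Boolean variables.*

**Proof of Proposition 4**
In cases 1 and 2, each variable is a node that supplies one unit, and a sink demands $n$ units. Each pair $(X,v)$ is an arc $X\to v$ with bounds $[0,1]$. Removing the pair lowers its upper bound to 0. A remaining pair is unsupported exactly when its lower bound is frozen.

For case 1, join every value to the sink with bounds $[0,n]$. Join every value of $V'$ to an extra node with bounds $[0,1]$, and join that node to the sink with bounds $[L,n]$. An assignment extends to a flow exactly when it uses at least $L$ values of $V'$.

For case 2, join each value to the sink by an arc that has its occurrence bounds.

For case 3, number the windows $1,\dots,J$ and take nodes $0,\dots,J$ with demand zero. The arc $j-1\to j$ has the bounds of window $j$. A variable that lies in the windows $j_1,\dots,j_2$ is an arc $j_2\to j_1-1$ with bounds $[0,1]$. Conservation across the cut $\{0,\dots,j-1\}$ says that the arc $j-1\to j$ carries the sum of window $j$. A variable is forced exactly when one of its bounds is frozen.

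Each network has $O(m)$ arcs, and each event is one tightening. Proposition 1 applies. □

As a consequence, the lexicographically first solution of each of these constraints can be found in time $m^{1+o(1)}$. It suffices to fix the variables in turn to their smallest supported value.

## 4 Splitting the Upper Regret into Levels

We now turn to weights. Let $upper\_bound$ be the largest cost of an assignment. As in [3], the *upper regret* of a pair $(X,v)$ is the amount by which $upper\_bound$ decreases when $X$ is fixed to $v$. Put
$$slack=upper\_bound-L.$$
The upper side has a solution exactly when $slack\ge0$. A pair is unsupported exactly when its regret exceeds $slack$.

Let $W=w_1>\dots>w_k$ be the distinct positive weights, and let $w_{k+1}=0$. For each *level* $i=1,\dots,k$ we define:

- $V_i$, the set of values of weight at least $w_i$;
- $\nu_i$, the size of a maximum matching between the variables and $V_i$, which is also the largest number of values of $V_i$ that an assignment can use;
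- $gap_i=w_i-w_{i+1}$.

The *span* of an interval $[i,j]$ of levels is $gap_i+\dots+gap_j=w_i-w_{j+1}$. The empty interval has span 0.

The next proposition is a level-by-level form of the formula of [3, Sect. 6], which writes a regret as the difference of two labels.

**Proposition 5**
*We have $upper\_bound=\sum_i gap_i\,\nu_i$. For every pair $(X,v)$ there is a possibly empty interval $I(X,v)$ of levels such that fixing $X$ to $v$ lowers $\nu_i$ by one for $i\in I(X,v)$ and leaves the other $\nu_i$ unchanged. The upper regret of the pair is the span of $I(X,v)$.*

**Proof of Proposition 5**
If an assignment uses $n_i$ values of $V_i$, its cost is $\sum_i gap_i\,n_i\le\sum_i gap_i\,\nu_i$. A maximum matching into $V_i$ can be enlarged by augmenting paths to a maximum matching into $V_{i+1}$, and matched values stay matched. So one assignment attains all the $\nu_i$ together. This proves the formula.

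Fix $X$. For a set $T$ of values, let $r(T)$ be the size of a maximum matching between the other variables and $T$. When $X=v$, the largest number of used values of $V_i$ is $r(V_i)$ if $v\notin V_i$, and $1+r(V_i-v)$ otherwise.

Call $v$ *spare* at level $i$ if $v\in V_i$ and $r(V_i-v)=r(V_i)$. The number above is then $r(V_i)+1$ if $v$ is spare, and $r(V_i)$ if it is not. The function $r$ is the rank function of a transversal matroid and hence submodular. A value that is spare at one level is therefore spare at all later levels.

Let $first(v)$ be the first level at which $v$ is spare, or $k+1$ if there is none. Let $i_0$ be the minimum of $first$ over $\mathrm{dom}(X)$. Then $\nu_i=r(V_i)+1$ for $i\ge i_0$, and $\nu_i=r(V_i)$ for $i<i_0$. Thus $I(X,v)=[i_0,\,first(v)-1]$. The last statement follows by applying the formula before and after fixing $X$. □

## 5 Pruning According to the Upper Regret

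Proposition 4 can follow one level for as long as $\nu_i$ stays constant. However, $\nu_i$ may drop up to $n$ times, and we cannot afford a restart at each drop. We show that the pruning depends only on levels whose $\nu_i$ cannot drop without $slack$ falling below a further span.

### 5.1 Principle of the Algorithm

All the structures below work on the domains as reduced by events only. The pairs that we prune belong to no solution, so leaving them in does not change which pairs are supported.

**A. Locating the Slack among the Spans.** Let $\mathcal S$ be the set of spans, including 0. It has at most $1+\min(k^2,W)$ elements. We do not maintain $slack$ itself. We maintain $floor$, the largest element of $\mathcal S$ that does not exceed $slack$. A span exceeds $slack$ exactly when it exceeds $floor$.

A *watcher* for $\tau\in\mathcal S$ decides whether $slack\ge\tau$. It is an instance of Result B on the following network.

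- Each variable supplies one unit and has an arc of cost 0 to each of its values.
- Each value has two routes to the sink. One has capacity 1 and costs minus the weight of the value. The other has capacity $n$ and cost 0.
- A separate arc must carry one unit and has cost $L$.

The minimum cost is $-slack$, so we use the threshold $F=-\tau$. Events are arc deletions or cost increases. We may assume $0\le L\le nW$. We keep one watcher, for $\tau=floor$, beginning with $\tau=W$.

**B. Selecting the Levels.** An interval of levels is *long* if its span exceeds $floor$. It is *critical* if it is long and has no long proper subinterval. A level is *needed* if it is an end of a critical interval.

For example, let the weights be 100, 51 and 50, so that the gaps are 49, 1 and 50. While $51\le slack<100$, the only critical interval is $[1,3]$. During that period $\nu_2$ may drop 48 times, but level 2 is not needed. A drop of $\nu_1$ or $\nu_3$ ends the period.

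**C. Following a Level.** To *start a monitor* for level $i$, we compute the current value $\nu$ of $\nu_i$. We then apply Proposition 4 to the constraint "at least $\nu$ distinct values of $V_i$ are used". The value $\nu$ is found by binary search, with $O(\log m)$ initializations of the same algorithm.

The monitor fails exactly when $\nu_i$ drops. Until then it is *running*, and its unsupported pairs are exactly those with $i\in I(X,v)$. We do not prune these pairs. We give each of them the *flag* $i$, and keep the flags of a pair in a balanced search tree.

Alg. 2 is run after each event. It is also run once at the start, where $floor$ counts as having changed.

```
 1 pass the event to the watcher;
 2 WHILE the watcher answers that slack < floor DO
 3   IF floor=0 THEN fail;
 4   floor:=next smaller span; build a new watcher for floor;
 5 IF the event is a removal THEN
 6   pass it to every running monitor and record the new flags;
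 7   drop the monitors that fail and erase their flags;
 8 IF floor has changed THEN
 9   start a monitor for every needed level that has none running;
10   T:=all pairs not yet removed or pruned
11 ELSE T:=those of these pairs that received a new flag;
12 FOR ALL flagged pairs in T DO
13   i:=smallest flag; j:=largest flag;
14   IF w[i]-w[j+1] > floor THEN prune the pair;
```
**Algorithm 2:** Maintaining complete filtering for the upper side

### 5.2 Correctness and Running Time

**Proposition 6**
*After each run of Alg. 2 that does not fail, every needed level has a running monitor. At most $\min(k^2,2W)$ monitors are started along a branch.*

**Proof of Proposition 6**
Let $i$ be an end of a critical interval $J$. Then $J-\{i\}$ is an interval that is not long, so
$$\mathrm{span}(J)-gap_i\le floor\le slack<\mathrm{span}(J).$$
No $\nu_j$ ever increases and $L$ never decreases. By Proposition 5, a drop of $\nu_i$ therefore lowers $slack$ by at least $gap_i$, which takes it below $\mathrm{span}(J)-gap_i$. Then either the constraint fails, or $floor$ changes and $J-\{i\}$ becomes long for the rest of the branch.

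This has two consequences. First, the monitor of a needed level cannot fail while $floor$ stays the same. Since the needed levels depend only on $floor$, the first statement follows. Second, each interval causes at most one start for each of its ends. There are $k$ intervals with one end and $k(k-1)/2$ with two, so there are at most $k^2$ starts.

For the other bound, note that a monitor is started only when $0\le slack<W$. Between two starts for the same level $i$, the number $\nu_i$ has dropped. Each such drop contributes at least 1 to the decrease of $slack$. So there are at most $k$ first starts and at most $W$ further starts, and $k\le W$. □

**Proposition 7**
*Suppose the weights are non-negative integers bounded by $m^{O(1)}$, that there are $k\ge1$ distinct positive weights, and that the largest is $W$. Under value removals and increases of $L$, Alg. 2 maintains complete filtering of the assignment variables for the upper side. It is deterministic, and its total time is*
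$$\min(k^2,W)\cdot m^{1+o(1)}+q\cdot m^{o(1)}.$$

**Proof of Proposition 7**
Line 3 fails exactly when $slack<0$.

Suppose that line 14 prunes $(X,v)$. Both $i$ and $j$ lie in $I(X,v)$, which is an interval. The regret is thus at least the span of $[i,j]$, which exceeds $slack$. So the pair is unsupported.

Conversely, let $(X,v)$ be unsupported after some run. Then $I(X,v)$ is long and contains a critical interval. By Proposition 6, both ends of that interval have running monitors, so both are flags of the pair. The test of line 14 therefore holds for the pair now. Consider the last run, up to the present one, in which $floor$ changed or the pair received a flag. Since that run the pair can only have lost flags. So the test held in that run too, and the pair was pruned then or earlier.

Put $\rho=\min(k^2,W)$. We build $O(\rho)$ watchers and pass each event to one of them. This takes time $\rho\,m^{1+o(1)}+q\,m^{o(1)}$. By Proposition 6 we start $O(\rho)$ monitors. Each receives at most $m$ removals and creates at most $m$ flags, so each costs $m^{1+o(1)}$.

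At each of the $O(\rho)$ changes of $floor$, we find the needed levels by one sweep over the weights and scan the pairs once. Finally, $\mathcal S$ is computed in time $O(k^2\log m)$, and $k^2\le\rho m$ because $k\le\min(W,m)$. □

## 6 Lower Bounds for the Running Time

We use two hypotheses from fine-grained complexity. Both concern randomized algorithms with bounded error.

- The *directed cycle hypothesis*, also called the $k$-cycle hypothesis [2], [14]. For every $\delta>0$ there is an $\ell$ such that no algorithm detects a cycle of length $\ell$ in a digraph with $\mu$ arcs in time $O(\mu^{2-\delta})$.
- The *online matrix-vector conjecture*. We use the following consequence, proved in [10]. Given an $N\times N$ Boolean matrix $A$, no algorithm answers $N$ online Boolean queries $u_j^{T}Av_j$ in total time $O(N^{3-\delta})$, for any $\delta>0$.

**Proposition 8**
*Fix $0<\beta\le1$ and $\delta>0$. Suppose that complete filtering for the upper side can be maintained in time $O(m^{1+\beta-\delta})$ on instances where $L$ is fixed and both $k^2$ and $W$ are $O(m^\beta)$. Then the directed cycle hypothesis is false. If $\beta\le1/2$, the online matrix-vector conjecture is false as well.*

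**Proof of Proposition 8**
Let $H$ be a digraph with $n_H$ vertices. Let $s_1,t_1,\dots,s_Q,t_Q$ be distinct vertices such that no arc enters an $s_j$ and no arc leaves a $t_j$. We first show how one branch answers the queries "does $s_j$ reach $t_j$?" in order.

*The instance.* For each vertex $a$, create a value $a$ of weight 1 and a variable $X_a$. The domain of $X_a$ consists of $a$, the successors of $a$, and a common value of weight 0. Deleting an arc of $H$ is thus a value removal.

Let $\sigma=\lceil\sqrt{2Q}\,\rceil$. For $r=1,\dots,2Q$, add a *probe* variable $P_r$ with two private values, of weights $\sigma\lceil r/\sigma\rceil$ and $\sigma\lceil r/\sigma\rceil-r$. The lighter value has regret $r$. All weights are either below $\sigma$ or multiples of $\sigma$ up to $\sigma^2$. Hence $k^2$ and $W$ are $O(Q)$.

Choose $L$ so that $slack=2Q+1$ initially. At that time the variables $X_a$ can use all $n_H$ vertex values.

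*A query.* For query $j$, remove $s_j$ from $X_{s_j}$ and $t_j$ from $X_{t_j}$. After reading the answer, delete the arcs that leave $s_j$ or enter $t_j$.

During the query, match $X_a$ to $a$ for the $n_H-2j$ vertices other than $s_1,t_1,\dots,s_j,t_j$. The only unmatched variable that can take a vertex value is $X_{s_j}$. The only unmatched vertex value that can lie in a domain is $t_j$. So an augmenting path exists exactly when $s_j$ reaches $t_j$.

It follows that $slack$ is $2(Q-j)+2$ if $s_j$ reaches $t_j$, and one less otherwise. The answer is therefore negative exactly when the lighter value of $P_{2(Q-j)+2}$ is pruned. Since $slack\ge1$ throughout, the constraint never fails and no pair of a variable $X_a$ is pruned.

*Cycles.* Take a digraph with $\mu$ arcs and no isolated vertex, and fix $\ell$. As in [1], colour the vertices at random modulo $\ell$, and keep the arcs that increase the colour by one. A given $\ell$-cycle survives with constant probability. Split each vertex of colour 0 into a source and a sink. The source reaches its own sink exactly when the vertex lies on a surviving $\ell$-cycle.

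Answer these $O(\mu)$ queries in groups of at most $Q=\lceil\mu^\beta\rceil$, with a new instance for each group. Padding $H$ with isolated vertices gives $m=\Theta(\mu)$. The total time is $O(\mu^{1-\beta}\cdot\mu^{1+\beta-\delta})=O(\mu^{2-\delta})$, for every fixed $\ell$.

*Matrices.* Let $H$ have an arc from a row to a column for each non-zero entry of $A$. Add arcs from every $s_j$ to all rows, and from all columns to every $t_j$. When $(u_j,v_j)$ arrives, delete the arcs at $s_j$ and $t_j$ that correspond to zero coordinates, and ask query $j$.

With $Q=\lceil N^{2\beta}\rceil\le N$ and padding, we have $m=\Theta(N^2)$. The $O(N/Q)$ groups take total time $O(N^{3-2\delta})$.

In both reductions the events do not depend on the answers. The error of a randomized algorithm can thus be made negligible by taking the majority of logarithmically many copies. □

The case $\beta=1$ shows that, for general weights, the linear time per call of the regret computation in [3] cannot be improved polynomially under the directed cycle hypothesis.

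The same construction explains why we do not adjust $\max(Cost)$. The exact value of $upper\_bound$ answers the queries without any probe. Under the same hypothesis it cannot be maintained in time $O(m^{2-\delta})$, even with weights 0 and 1. Lower bounds of this kind for the size of a maximum matching are known [8], [14].

We finally show why our bounds concern a single branch.

**Proposition 9**
*Consider an alldifferent constraint and $O(m)$ trials. Each trial removes two values, asks whether a solution exists, and backtracks. Under the directed cycle hypothesis, no algorithm performs the trials in total time $O(m^{2-\delta})$, for any $\delta>0$.*

**Proof of Proposition 9**
Take the digraph $H$ of the cycle reduction, with all its queries in one group. Let the domain of $X_a$ consist of $a$ and its successors. Add one common new value $z$ to the domains of all the $X_{t_j}$. For each $j$, add a variable $Y_j$ with domain $\{s_j,z_j\}$, where $z_j$ is new.

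Trial $j$ removes $z_j$ from $Y_j$ and $t_j$ from $X_{t_j}$. This forces $Y_j=s_j$ and $X_{t_j}=z$. In a solution, $X_{s_j}$ must then take a successor $a$ of $s_j$. Unless $a=t_j$, the variable $X_a$ must in turn take a successor of $a$, and so on. The values are distinct, so this traces a path that ends at $t_j$. Conversely, shifting the variables along such a path gives a solution. The trials thus answer all the queries, with $m=O(\mu)$. □

## 7 Combining the two Sides

The next observation is known for unit weights [5]. It shows that the two sides of the constraint can be filtered separately when the domain of $Cost$ is wide enough.

**Proposition 10**
*Suppose that $\mathrm{dom}(Cost)$ is an interval $[L,L']$ with at least $W$ elements. A pair is supported in the whole constraint exactly when it belongs to an assignment of cost at least $L$ and to an assignment of cost at most $L'$.*

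**Proof of Proposition 10**
The condition is clearly necessary. For the converse, pass from the second assignment to the first by changing one variable at a time, keeping the given pair. Each change moves the cost by at most $W$, whereas jumping over $[L,L']$ requires at least $W+1$. So some assignment on the way has its cost in $[L,L']$. □

In that case Proposition 7 supplies all the pruning caused by $\min(Cost)$. The pruning caused by $\max(Cost)$ contains the domination problem [3] and is NP-hard for general domains. We do not treat it here.

## 8 Positioning of the Results

**Dynamic Graph Algorithms.** The closest earlier work is [7]. It detects the moment at which a decremental flow problem becomes infeasible, and it maintains strongly connected components. The use of min-ratio cuts to lower a dual barrier comes from that work, and so does the idea of discarding an arc whose dual slack has become large. Finding the arcs that lie on no cycle is the case $d=0$, $l=0$, $h=1$ of Proposition 1. Sect. 2 extends this to arbitrary demands and to moving bounds, where no fixed solution is available from which to build a residual graph. The reductions of Sect. 6 follow the pattern of [8], [10] and [14]. The probes, which obtain $\Theta(k^2)$ regrets from $k$ weights, are what makes them match Proposition 7.

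**Filtering Algorithms.** Proposition 4 gives the same pruning as [15] and [16], with an almost-linear bound per branch in place of a quadratic one. For *sequence*, it replaces the $O(n^2)$ bound per branch of [12] by $n^{1+o(1)}$ when the window bounds are fixed. The flow models themselves are standard. Proposition 7 gives the pruning of [3, Sect. 6], and it is almost linear whenever the weights are polynomially bounded and take $m^{o(1)}$ distinct values.

## 9 Conclusion

We have shown that complete filtering for *alldifferent*, *global cardinality* and *sequence* can be maintained along a branch in almost-linear time. For the upper side of the *sum of weights of distinct values* constraint with polynomially bounded weights, the price of the weights is a factor $\min(k^2,W)$. Under the directed cycle hypothesis this factor is necessary, up to $m^{o(1)}$, throughout the range where it is at most $m$.

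Two questions remain open. The first is whether Alg. 1 can be driven by a cut routine that is simple enough for a solver. The second is whether a similar bound holds for matchings in non-bipartite graphs.
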